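# The cost of continuous time policy evaluation is set by the spectrum of the noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider uniform estimation, on a ball, of the discounted value function of an unknown diffusion from simulated trajectories. Robertson, Newton and Szepesvári (2026) gave a kernel method for this task under uniform ellipticity. We remove ellipticity and determine the minimax cost, up to logarithms, as an explicit function of the accuracy, the smoothness and the eigenvalues of the diffusion matrix. The eigenvalues may vanish or have very different sizes, the eigenvectors may depend on the state, and no bracket condition is imposed. For smoothness at least four, the bounds match when both simulator calls and simulated time are charged. The upper bound rests on an anticoncentration inequality for degenerate diffusions with Lipschitz coefficients. Under the assumptions of Robertson et al., we improve their exponent at every smoothness level and obtain the optimal exponent for sufficiently smooth systems.

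**Keywords:** Continuous time reinforcement learning, policy evaluation, degenerate diffusions, minimax complexity.

## 1. Introduction

Once a feedback controller is fixed, a controlled diffusion in $\mathbb R^d$ becomes a stochastic differential equation (SDE)

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{1}$$

Policy evaluation is the task of recovering

$$v(x)=\mathbb E_x\int_0^\infty e^{-\beta t}r(X_t)\,dt \tag{2}$$

from trajectories, with $\mu$, $\sigma$ and $r$ unknown. Write $a=\sigma\sigma^\top$ and $L=\mu\cdot\nabla+\frac12\operatorname{Tr}(a\nabla^2)$. On any open set where $v$ is $C^2$ and $r$ is continuous,

$$\beta v=r+Lv. \tag{3}$$

Robertson et al. (2026) showed that uniform ellipticity, with $\mu,\sigma\in C^{k-1}$ and $r\in H^{k-2}$, places $v$ in a Matérn space of order $\nu=k-d/2>0$. Their algorithm, TAR, then estimates $v$ on the states that a trajectory is likely to visit. For fixed regularisation and accuracy $\Delta$, their Theorem 12 allows $\Delta^{-4-2d/\nu}$ core states and uses about as many rollouts from each. It therefore certifies a cost of $\widetilde O(\Delta^{-8-4d/\nu})$. (The regularisation must be held fixed because the constant in the information gain bound depends on it.)

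This leaves open the optimal cost, and how much noise is needed to attain it. Suppose that the system has smoothness $\alpha$ and that $\sigma$ has singular values of order $\varepsilon_1\ge\dots\ge\varepsilon_d\ge0$. We show that the answer to both questions is given by

$$N_\varepsilon(\Delta)=\max_{\Delta\le t\le1}\frac{1+\varepsilon_1^2t^2/\Delta^2}{\prod_{i=1}^dw_i(t)},\qquad w_i(t)=\max\{\varepsilon_i\sqrt t,\,h_t\},\qquad h_t=(\Delta/t)^{1/\alpha}. \tag{4}$$

Informally, a change of $\Delta/t$ in the drift moves the value by $\Delta$ if it acts for time $t$. Smoothness and diffusion force such a change to occupy a box with sides $w_i(t)$. The numerator is the cost of inspecting one box.

**Contributions**

- We bound the concentration of a Lipschitz diffusion using only lower bounds on the eigenvalues of its noise (Theorem 4).
- We prove that (4) is the minimax cost up to logarithms for $\alpha\ge4$, uniformly in $\varepsilon$. For $2<\alpha<4$ and $\varepsilon_1\gtrsim\Delta$, it is the minimax simulated time (Theorem 5).
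- With the assumptions and simulator of TAR, we reduce the exponent $8+4d/\nu$ to any number above $2+d/\nu$, with a guarantee on the entire ball. For $k>\max\{d+2,\,d/2+4\}$ we reach $2+(d-4)_+/(k+1)$, which is optimal (Corollary 11).

**Related literature**

The closest work is Robertson et al. (2026), who adapt the local access approach of Yin et al. (2021). Mou (2025) analyses least squares temporal difference learning in a first order Sobolev norm, and Mou (2026) proves oracle inequalities for control with general function classes. These two papers allow discrete observations, which we do not treat, but both require uniform ellipticity.

Diffusion is known to reduce the effective dimension in invariant density estimation. See Dalalyan and Reiß (2007), Nickl and Ray (2020) for parametric rates when $d\le3$, and Dexheimer and Strauch (2021) for kinetic systems. Heinrich (2006) exploits the scales of a Green's function in Monte Carlo methods for a known elliptic operator. Density estimates for degenerate diffusions, such as those of Bally et al. (2016), typically assume a Hörmander condition.

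Several of our devices are established ones: local polynomial regression (Stone, 1982), one-step correction (Bickel et al., 1993), sequential control variates (Gobet and Maire, 2005), martingale temporal differences (Jia and Zhou, 2022), and medians of means (Nemirovsky and Yudin, 1983). Studying a law through Girsanov perturbations goes back to Bismut (1981). In the lower bound we prescribe the target and solve for the drift, as Amorino and Gloter (2021) do for invariant densities.

## 2. Preliminaries and problem formulation

Fix $d\ge1$, $\alpha>2$, $M\ge1$ and $\beta,B,\varrho>0$. Let $\mathcal B_j$ be the closed ball of radius $B+j\varrho$ about the origin, and let $\Omega$ be the interior of $\mathcal B_8$. Our aim is to estimate $v$ uniformly on $\mathcal B_0$.

Constants $c,C>0$ may change between lines and may depend on these fixed parameters. They do not depend on $\varepsilon$, the accuracy $\Delta$ or the failure probability $\delta$. We take $\Delta$ below a sufficiently small constant, and $\widetilde O$ hides constants and powers of $\log(1/(\Delta\delta))$. The $C^\gamma$ norm controls derivatives through order $\lceil\gamma\rceil-1$ and the Hölder seminorm, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest ones. Eigenvalues $\lambda_i$ are listed in decreasing order.

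**Assumption 1 (Well posed dynamics)** *The coefficients $\mu,\sigma$ are locally Lipschitz with linear growth. The reward is measurable and $|r|\le M$.*

**Assumption 2 (Local smoothness)** *Each entry of $\mu,a,r,v$ has $C^\alpha(\Omega)$ norm at most $M$.*

**Assumption 3 (Noise profile)** *For known numbers $1\ge\varepsilon_1\ge\dots\ge\varepsilon_d\ge0$, all $x\in\Omega$ and all $i$,*

$$\lambda_i(a(x))\ge\varepsilon_i^2,\qquad\lambda_1(a(x))\le M\varepsilon_1^2,\qquad\operatorname{Var}_x\int_0^\infty e^{-\beta t}r(X_t)\,dt\le M\varepsilon_1^2.$$

We denote this class of Markov reward processes by $\mathcal M_\alpha(\varepsilon)$.

**Remark 1** The bound on $v$ plays the role of the kernel norm in the guarantee for TAR. After adjusting $M$ and $\varrho$, it follows from the coefficient bounds and Schauder estimates in the uniformly elliptic case. Without ellipticity, it follows by differentiating the flow if $\alpha$ is an integer, $\mu,\sigma,r$ have $\alpha$ bounded continuous derivatives on $\mathbb R^d$, and $\beta$ is large enough (Krylov, 1980, Chapter 2).

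The variance condition is automatic when $\varepsilon_1$ is of constant order. It also holds if (3) and the bounds on $\nabla v$ and $a$ hold globally, since Itô's formula bounds the variance by $\|\sigma^\top\nabla v\|_\infty^2/(2\beta)$.

## 3. Diffusion and Approximation Theory

This section collects the classical tools used below.

### 3.1. Diffusions

A continuous local martingale $Z$ with $Z_0=0$ and quadratic variation at most $A$ satisfies

$$P(\sup|Z|\ge y)\le2e^{-y^2/(2A)}. \tag{5}$$

If $a\succeq0$ has bounded second derivatives on $\mathbb R^d$, then $a^{1/2}$ is Lipschitz, with a constant depending only on that bound and $d$ (Stroock and Varadhan, 1979, Theorem 5.2.3). For well posed equations, the law up to exit from a ball depends only on $(\mu,a)$ in that ball (ibid., Chapter 10).

If $\phi$ is 1-Lipschitz and $S,S'$ are symmetric, then $\|\phi(S)-\phi(S')\|_F\le\|S-S'\|_F$. This follows by expanding both sides in the two eigenbases.

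Except in Section 4, we set

$$\Lambda=(2d+2)\log(1/\Delta),\qquad t_0=c_0/\Lambda,$$

where $c_0$ is a small constant. By (5), a diffusion with bounded coefficients moves a distance $\varrho/2$ before time $t_0$ with probability at most $Ce^{-\Lambda}$.

Let $\zeta_j$ be the first time the path is outside the interior of $\mathcal B_j$, let $V$ be the volume of $\mathcal B_6$, and put

$$q=\tfrac12\textstyle\sum_{i,j}\partial_i\partial_ja_{ij}-\operatorname{div}\mu.$$

The following form of the Fokker–Planck equation is proved in Appendix A.

**Lemma 2 (Weighted occupation)** *Let $X_0$ be uniform on $\mathcal B_6$, $j\le5$ and $t\le t_0$. If $\phi$ is bounded, measurable and zero outside $\mathcal B_j$, then*

$$\Big|V\,\mathbb E\Big[e^{-\int_0^tq(X_u)du}\phi(X_t)\mathbf 1\{t<\zeta_{j+1}\}\Big]-\int\phi\Big|\le Ce^{-\Lambda}\|\phi\|_\infty.$$

Note that the exponential weight lies between two positive constants.

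### 3.2. Hölder spaces

Fix an even, smooth kernel $K$ supported in the ball of radius $\varrho$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Write $K_\ell=\ell^{-d}K(\cdot/\ell)$.

**Lemma 3 (Smoothing and products; see Hörmander, 1976, Appendix A)** *Let $0<\gamma\le\alpha$ and $\ell\le1$. Suppose that $\|F\|_{C^\gamma}\le C$ and $|\hat F-F|\le C\ell^\gamma$ on $\mathcal B_{j+1}$. Then $\tilde F=K_\ell*\hat F$ satisfies, on $\mathcal B_j$,*

$$\|\tilde F-F\|_{C^{u}}\le C\ell^{\gamma-u}\quad(0\le u\le\gamma),\qquad\|\tilde F\|_{C^{u}}\le C\ell^{\gamma-u}\quad(\gamma\le u\le\alpha+2).$$

*On each of these balls, $\|FF'\|_{C^\alpha}\le C(\|F\|_\infty\|F'\|_{C^\alpha}+\|F\|_{C^\alpha}\|F'\|_\infty)$.*

## 4. Spreading Effect of Degenerate Noise

A degenerate diffusion need not have a density, and it need not make the value smoother than the reward. Its law nevertheless spreads over about as many cubes as a Gaussian law with the same spectrum. We use this in place of elliptic regularity.

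**Theorem 4 (Eigenvalues control concentration)** *Let $dX=b(X)dt+S(X)dW$ start at a fixed point. Suppose that $b,S$ are bounded and Lipschitz, and that $S$ is symmetric with $\lambda_i(S(y))\ge\varepsilon_i$ for all $y,i$. There are $c,C$, depending only on $d$ and the Lipschitz constants, such that for $\Lambda\ge1$, $0<t\le c/\Lambda$ and $\ell>0$,*

$$\sum_QP(X_t\in Q)^2\le C\Lambda^{d/2}\prod_{i=1}^d\frac{\ell}{\max\{\ell,\varepsilon_i\sqrt t\}}+Ce^{-\Lambda}, \tag{6}$$

*where $Q$ ranges over a grid of cubes of side $\ell$.*

**Proof** Let $m$ be the number of positive $\varepsilon_i$. The case $m=0$ is trivial. Otherwise divide $[0,t]$ into intervals of length $\tau=t/m$, labelled $I_m,\dots,I_1$ in chronological order. Put $\kappa=\sqrt{\tau/\Lambda}$, and let $S_j=\min\{S,\varepsilon_j\}$, with the minimum applied to eigenvalues. The $S_j$ are uniformly Lipschitz by Section 3.1.

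For $z=(z_1,\dots,z_m)\in([-1,1]^d)^m$, let $X^z$ solve the same SDE with the additional drift $\kappa\tau^{-1}S_j(X^z)z_j$ on $I_j$. All these processes use the same $W$, and $X^0=X$. The weakest perturbations act first, which will be essential in Step 2.

*Step 1: change of measure.* We have $S_j=ST_j$ with $\|T_j\|\le1$. The added drift is thus $S\vartheta$ with $\int_0^t|\vartheta|^2\le d^2/\Lambda$. By (5), the Girsanov density $D_z$, computed along $X$, is at least $e^{-2d-d^2}$ outside an event of probability $2e^{-\Lambda}$. Hence

$$P(X_t\in Q)\le CP(X^z_t\in Q)+P(X_t\in Q,\ D_z<e^{-2d-d^2}).$$

The last terms sum over $Q$ to at most $2e^{-\Lambda}$. Averaging in $z$, it suffices to prove (6) for $X^z_t$ with $z$ uniform and independent of $W$.

*Step 2: linearisation.* Fix $z,z'$ and set

$$Y=X^z-X^{z'},\qquad y_j=\kappa\varepsilon_j(z_j-z_j'),\qquad R_j=\textstyle\sum_{i\ge j}|y_i|.$$

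Let $\Phi_0=0$ and $d\Phi_u=\kappa\tau^{-1}S_j(X^z_u)(z_j-z_j')du$ on $I_j$. Through the end of $I_j$ we have $|\Phi|\le R_j$. If $R_j=0$, then $Y$ also vanishes there.

Otherwise, stop at the end of $I_j$ or when $|Y|$ reaches $2R_j$. Until then, $Y-\Phi$ is the sum of a drift bounded by $C(t+\kappa)R_j$ and a martingale with quadratic variation at most $CtR_j^2$. By (5), outside an event of probability $Ce^{-\Lambda}$,

$$|Y-\Phi|\le C(t+\kappa+\sqrt{t\Lambda})R_j\le C\sqrt c\,R_j.$$

For small $c$ this prevents $|Y|$ from reaching $2R_j$. The estimate therefore holds through the end of $I_j$, and by a union bound it holds for all $j$.

Apply it also to the pair $(z,0)$. Since $\varepsilon_i\le\varepsilon_j$ for $i\ge j$, we get $|X^z-X|\le C\kappa\varepsilon_j$ on $I_j$, and so $\|S_j(X^z)-S_j(X)\|\le C\kappa\varepsilon_j$ there. Consequently, outside an event of probability $Ce^{-\Lambda}$,

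$$\Big|X^z_t-X^{z'}_t-\sum_jA_jy_j\Big|\le C\sqrt c\sum_j|y_j|,\qquad A_j=\frac1{\tau\varepsilon_j}\int_{I_j}S_j(X_u)\,du. \tag{7}$$

The matrices $A_j$ depend on $W$ alone.

*Step 3: choice of directions.* The top $j$ eigenvalues of $S_j$ equal $\varepsilon_j$, so $0\preceq A_j\preceq I$ and $\operatorname{Tr}A_j\ge j$. We choose coordinate vectors $\mathbf e_{\iota_1},\dots,\mathbf e_{\iota_m}$ in turn. Let $\Pi$ project onto the orthogonal complement of $\{A_i\mathbf e_{\iota_i}:i<j\}$. Then $\operatorname{Tr}(\Pi A_j)\ge j-(j-1)=1$, so there is a first index $\iota_j$ with $|\Pi A_j\mathbf e_{\iota_j}|\ge1/d$.

The matrix with columns $A_j\mathbf e_{\iota_j}$ has norm at most $\sqrt d$, and the product of its singular values is at least $d^{-m}$. Its least singular value is therefore at least $d^{-2d}$. If each $y_j$ is parallel to $\mathbf e_{\iota_j}$ and $c$ is small, (7) gives

$$\max_j|y_j|\le C|X_t^z-X_t^{z'}|. \tag{8}$$

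*Step 4: collisions.* Let $E_\iota$ be the event that Step 3 selects a given tuple $\iota$. Obtain $z'$ from the uniform vector $z$ by resampling the coordinates $z_{j,\iota_j}$. Conditionally on $W$ and the other coordinates, $X^z_t$ and $X^{z'}_t$ are independent and identically distributed. Jensen's inequality and (8) yield

$$\begin{aligned}\sum_QP(X^z_t\in Q,\ E_\iota)^2&\le P\big(E_\iota,\ |X^z_t-X^{z'}_t|\le\sqrt d\,\ell\big)\\&\le P\big(\max_j|y_j|\le C\ell\big)+Ce^{-\Lambda}\\&\le\prod_{j\le m}\min\Big\{1,\frac{C\ell}{\kappa\varepsilon_j}\Big\}+Ce^{-\Lambda}.\end{aligned}$$

There are at most $d^d$ tuples, so Cauchy–Schwarz gives (6). ■

## 5. FAC: a policy evaluation algorithm

### 5.1. Simulators and cost

A simulator call returns a continuous path and its rewards up to a stopping time. In particular, it reveals $r(X_0)$ and, through quadratic variation, $a(X_0)$. The *cost* of an algorithm is its number of calls plus its total simulated time.

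We distinguish three ways of starting a call.

- With *uniform starts*, initial states are independent and uniform on $\mathcal B_6$.
- With *local access*, the model used by TAR, a call starts at a previously observed state or at a draw from an unknown distribution on $\mathcal B_0$.
- With *arbitrary starts*, the algorithm chooses any initial state adaptively.

### 5.2. FAC

Fit And Correct (FAC) first builds a coarse model, which we call the pilot, and then removes its first order error using fresh trajectories. An error met at time $t$ needs to be known only to accuracy $\Delta/t$, so the correction uses the time dependent bandwidth $h_t$.

We describe FAC with uniform starts. Write $N=N_\varepsilon(\Delta)$ and set

$$s=\varepsilon_1+\Delta,\qquad\eta=\min\big\{\Delta^{\alpha/(\alpha+2)},\max\{\varepsilon_1,\Delta\}\big\},\qquad h=\eta^{1/\alpha},$$

$$n=\lceil\Lambda^{d+1}N\rceil,\qquad J=\lceil C\log(1/(\Delta\delta))\rceil.$$

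A *full rollout* lasts for time $\Lambda/\beta$. Its discounted return $G$ is within $Ce^{-\Lambda}$ of the infinite horizon return.

**Algorithm 1** Fit$(F,\ell,n')$, where $F$ is an entry of $\mu,a,r$ or $v$

1. Draw $J$ batches of $n'$ full rollouts. For $a$ and $r$, arbitrarily short rollouts suffice.
2. Associate a measure $\xi$ and a functional $Y$ with each rollout. For $F=a_{ij},r,v$, take $\xi=\delta_{X_0}$, and let $Y(\phi)$ be $\phi(X_0)$ times $a_{ij}(X_0)$, $r(X_0)$ or $G$, respectively. For $F=\mu_i$, take
$$\xi=\frac1{t_0}\int_0^{t_0\wedge\zeta_6}\delta_{X_t}\,dt,\qquad Y(\phi)=\frac1{t_0}\int_0^{t_0\wedge\zeta_6}\phi(X_t)\,dX^i_t.$$
3. For each grid cube $Q$ of side $\ell$ meeting $\mathcal B_4$, use coordinates mapping $Q$ to the unit cube. In these coordinates, let $\pi$ list the monomials of degree less than $\alpha$, and let $\omega\ge0$ be a fixed nonzero smooth bump supported in the cube. In each batch solve $(\int\omega\pi\pi^\top d\bar\xi)\theta=\bar Y(\omega\pi)$, where bars denote batch means. Use $\theta=0$ if the matrix is singular.
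4. Return $\hat F=\hat\theta^\top\pi$ on $Q$, where $\hat\theta$ is the coordinatewise median over batches.

Given a pilot $(\tilde\mu,\tilde a,\tilde r,\tilde v)$ on $\mathcal B_3$, define $\tilde L,\tilde q$ from $\tilde\mu,\tilde a$ in the same way as $L,q$. For the diffusion $\tilde X$ with generator $\tilde L$, let

$$p_t^x(A)=e^{-\beta t}P_x(\tilde X_t\in A,\ t<\zeta_1).$$

These measures require no simulator calls. We write $p^x_t\phi=\int\phi\,dp^x_t$. Along a real trajectory, define the observable quantities

$$dD_t=d\tilde v(X_t)+(r-\tilde r-\tilde L\tilde v)(X_t)\,dt,$$

$$U(\psi)=\frac V\tau\int_0^{\tau\wedge\zeta_3}e^{-\int_0^t\tilde q(X_u)du}\psi(X_t)\,dD_t,\qquad U'(\psi)=V\psi(X_0)\big(G-\tilde v(X_0)\big).$$

**Algorithm 2** Correct$(\tilde\mu,\tilde a,\tilde r,\tilde v,\tau)$, where $0<\tau\le t_0$

1. Draw $J$ fresh batches, each containing $n$ full rollouts and $\lceil n/\tau\rceil$ rollouts of duration $\tau$.
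2. For each $x$ in a $\Delta$-net of $\mathcal B_0$ of size at most $C\Delta^{-d}$, form
$$\psi_x=\int_\Delta^{t_0}K_{h_t}*p^x_t\,dt,\qquad\psi'_x=K_{h_{t_0}}*p^x_{t_0}.$$
3. Averaging $U$ over the short rollouts and $U'$ over the full ones, set
$$\hat v(x)=\int_0^{t_0}p^x_t\tilde r\,dt+p^x_{t_0}\tilde v+\operatorname*{median}_{\text{batches}}\big(\bar U(\psi_x)+\bar U'(\psi'_x)\big).$$
4. Return the nearest neighbour extension of $\hat v$.

**Algorithm 3** Fit And Correct (FAC)

1. Set $\tilde F=K_h*\mathrm{Fit}(F,h,n)$ for every entry $F$ of $\mu,a,r,v$, keeping $\tilde a$ symmetric.
2. Add $C\eta I$ to $\tilde a$. Return zero if the result is not positive semidefinite on $\mathcal B_3$.
3. Return Correct$(\tilde\mu,\tilde a,\tilde r,\tilde v,t_0)$.

### 5.3. Performance guarantee for FAC

Call an algorithm *$(\Delta,\delta)$-accurate* on a class if, for every member, $\sup_{\mathcal B_0}|\hat v-v|\le\Delta$ with probability at least $1-\delta$. This implies accuracy at every visit to $\mathcal B_0$ along every trajectory, with no restriction on the horizon.

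**Theorem 5 (Minimax cost of policy evaluation)** *The following hold on $\mathcal M_\alpha(\varepsilon)$, uniformly over all noise profiles.*

1. *If $\alpha\ge4$, FAC run with accuracy parameter $\Delta/\log^2(1/\Delta)$ is $(\Delta,\delta)$-accurate at cost $\widetilde O(N_\varepsilon(\Delta))$, using uniform starts. If also $\varepsilon_d\ge1/M$, the same holds with local access.*
2. *If $2<\alpha<4$, an iterated version with uniform starts is $(\Delta,\delta)$-accurate using simulated time $\widetilde O(N_\varepsilon(\Delta))$ and $\widetilde O(\Delta^{-1/2}N_\varepsilon(\Delta)+\Delta^{-d/\alpha})$ calls.*
3. *Every $(\Delta,1/4)$-accurate algorithm, even with arbitrary starts, has worst case cost at least $cN_\varepsilon(\Delta)$. If $\varepsilon_1\ge C\Delta$, this lower bound holds for simulated time alone.*

We reduce the theorem to four propositions, proved in Appendices B–E. One of them needs a definition.

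**Definition 6 (Good pilot)** *Put $f=r-\tilde r+(L-\tilde L)\tilde v$ and $g=v-\tilde v$. A pilot with smooth $\tilde\mu,\tilde a,\tilde v$ is good if, on $\mathcal B_3$, we have $\tilde a\succeq a$, $|f|+|g|\le C\eta$, and*

$$\|\tilde\mu\|_{C^1}+\|\tilde a\|_{C^2}+\|\tilde v\|_{C^1}+\|f\|_{C^\alpha}+\|g\|_{C^\alpha}\le C.$$

**Proposition 7 (Pilot error)** *Suppose $\|F\|_{C^\gamma(\Omega)}\le C$ with $0<\gamma\le\alpha$. Let $\Delta\le\ell\le c$ and $n'\ge C\ell^{-d}$. With probability at least $1-\delta$, the output of Fit satisfies*

$$\sup_{\mathcal B_4}|\hat F-F|\le C\Big(\ell^\gamma+\Delta+\frac{s_F}{\sqrt{n't_0\ell^d}}\Big).$$

*Here $s_F=s$ for $\mu,v$ and $s_F=0$ for $a,r$. The constant does not depend on $c_0$.*

**Proposition 8 (Correction error)** *For a good pilot and sufficiently small $c_0$, with probability at least $1-\delta$ the output of Correct satisfies*

$$\sup_{\mathcal B_0}|\hat v-v|\le C\big(\Lambda\Delta+\|(L-\tilde L)g\|_\infty+\eta\tau\|q-\tilde q\|_\infty\big),$$

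*with norms taken on $\mathcal B_3$.*

**Proposition 9 (Local access)** *Suppose $\varepsilon_d\ge1/M$ and $0<\kappa\le c$. At cost $C\log(1/\kappa)$, local access can produce either of the following:*

- *a state within distance $\kappa$ of a prescribed point of $\mathcal B_6$, with probability at least $1-\kappa$;*
- *a state whose law is within total variation distance $C\kappa^{1/3}$ of the uniform law on $\mathcal B_6$.*

*The first assertion needs only Assumption 1, bounded coefficients on $\Omega$ and uniform ellipticity there.*

**Proposition 10 (Lower bound)** *Part 3 of Theorem 5 holds for every $\alpha\ge1$, even if $\sigma=\operatorname{diag}(\varepsilon)$ and the smooth reward $r$ are known.*

**Proof [Proof of Theorem 5]** We first record some properties of (4). For $0<\theta\le1$,

$$N_\varepsilon(\theta\Delta)\le2\theta^{-2-d}N_\varepsilon(\Delta). \tag{9}$$

For $t\ge\Delta$ this is a termwise comparison. For $\theta\Delta\le t<\Delta$ the term is at most $2\theta^{-2-d}$, and $N\ge1$.

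The definitions also give $\Delta\le\eta\le s$ and

$$\eta h^2\le\Delta,\qquad\frac{s^2t^2}{\prod_iw_i(t)}\le2\Delta^2N\quad(\Delta\le t\le1). \tag{10}$$

Take $t=\Delta/\eta$, so that $h_t=h$. Either $t=h^2$ or $\varepsilon_1\le\eta\le h$. In both cases every $w_i(t)$ equals $h$, and hence

$$h^{-d}\le s^2\eta^{-2}h^{-d}\le2N. \tag{11}$$

*Part 1.* By (11) and Proposition 7, all fitted functions have error at most $C\eta=Ch^\alpha$. Step 2 of FAC therefore ensures $\tilde a\succeq a$. Lemma 3 gives $\|F-\tilde F\|_{C^u}\le Ch^{\alpha-u}$ for $u\le\alpha$, and $\|\tilde v\|_{C^{\alpha+2}}\le Ch^{-2}$. Thus $\|f\|_\infty\le C\eta$, and the product inequality gives

$$\|f\|_{C^\alpha}\le C(1+\eta h^{-2})\le C.$$

So the pilot is good. Since $\alpha\ge4$,

$$\|(L-\tilde L)g\|_\infty+\eta\|q-\tilde q\|_\infty\le C\eta h^{\alpha-2}\le C\Delta.$$

Proposition 8 gives error $C\Lambda\Delta$ at cost $\widetilde O(N)$. There are only a constant number of failure events, which we absorb by enlarging $J$. Replacing $\Delta$ by $\Delta/\log^2(1/\Delta)$ and using (9) proves the claim for uniform starts.

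For local access, generate each start afresh using Proposition 9. If FAC makes $n_*$ calls, the choice $\kappa=(c\delta/n_*)^3$ changes the law of its data by at most $\delta/2$ in total variation. It increases the cost by a logarithmic factor.

*Part 2.* Fit $\mu,r$ as before. Fit and smooth $a$ at scale $h_1=\Delta^{1/\alpha}$, and add $C\Delta I$. This takes $\widetilde O(\Delta^{-d/\alpha})$ calls of total duration at most one. It gives $\tilde a\succeq a$, $\|\tilde a-a\|_\infty\le C\Delta$ and $\|\tilde a\|_{C^\alpha}\le C$. Take $\tau=\min\{t_0,\Delta/\eta\}$, so that $\eta\tau\le\Delta$ and $\tau\ge\sqrt\Delta$.

Suppose an estimate of $v$ has error at most $CE$ on $\mathcal B_4$, where $\Delta\le E\le\eta$. Smooth it at scale $\ell=E^{1/\alpha}\ge h_1$ to obtain $\tilde v$. With $\vartheta=\frac\alpha{\alpha+2}-\frac1\alpha>0$ we have $\eta/\ell\le\Delta^\vartheta$. Lemma 3 gives

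$$\|f\|_{C^\alpha}\le C\Big(1+\frac\eta\ell+\frac\Delta{\ell^2}\Big)\le C,\qquad\|(L-\tilde L)g\|_\infty\le C\Big(\frac{\eta E}\ell+\Delta\Big)\le C(\Delta^\vartheta E+\Delta).$$

The other conditions of Definition 6 follow directly from the same lemma. One correction therefore leaves error at most $C\max\{\Lambda\Delta,\Delta^\vartheta E\}$ on $\mathcal B_0$.

Start from Fit, for which $E=\eta$, and repeat until $\Delta^\vartheta E\le\Lambda\Delta$. At most $m=\lceil1/\vartheta\rceil$ rounds are needed. To accommodate the shrinking domain, give each round its own balls with spacing $\varrho/m$, with $\mathcal B_0$ of one round equal to $\mathcal B_8$ of the next. As $m$ depends only on $\alpha$, all constants stay bounded. Each round uses time $\widetilde O(N)$ and the stated number of calls. Finally rescale $\Delta$ as in Part 1.

*Part 3* is Proposition 10. ■

### 5.4. When noise helps

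The table evaluates (4) in the main special cases. In each row all nonzero $\varepsilon_i$ are equal. The expression in (4) then increases until $\varepsilon_1\sqrt t=h_t$, and afterwards it is comparable to a power of $t$. It is therefore enough to check $t=1$ and the crossing point.

| Noise profile | Order of $N_\varepsilon(\Delta)$ |
|---|---|
| $m\ge1$ entries equal to 1, the rest 0 | $\Delta^{-2-\max\{(d-m)/\alpha,\ (d-4)/(\alpha+2)\}}$ |
| All equal to $\varepsilon\le\Delta$ | $\Delta^{-d/\alpha}$ |
| All equal to $\varepsilon\in[\Delta,\Delta^{1/\alpha}]$ | $\varepsilon^2\Delta^{-2-d/\alpha}$ |
| All equal to $\varepsilon\in[\Delta^{1/\alpha},1]$ | $\varepsilon^{2-d}\Delta^{-2}(\varepsilon^\alpha/\Delta)^{(d-4)_+/(\alpha+2)}$ |

For $\alpha\ge4$ this has three consequences.

- A single noisy direction already improves on the regression exponent $2+d/\alpha$. For $d>4$, any rank $m\ge(2d+4\alpha)/(\alpha+2)$ gives the same exponent as uniform ellipticity.
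- For $d\ge3$, the cost is not monotone in the level of isotropic noise. It peaks at $\varepsilon\asymp\Delta^{1/\alpha}$.
- Unit isotropic noise gives a smaller exponent than deterministic dynamics exactly when $d>\alpha^2$.

We finally return to the assumptions of TAR, which allow rougher rewards. The proof is in Appendix F.

**Corollary 11 (Uniformly elliptic Sobolev class)** *Suppose Assumption 1 holds and $a\succeq M^{-2}I$ on $\Omega$. Let $\mu,\sigma\in C^{k-1}(\Omega)$ and $r\in H^{k-2}(\Omega)$ have norms at most $M$, where $k\ge2$ is an integer. Fix $0<\gamma<\nu=k-d/2$. With local access, and constants depending also on $k$ and $\gamma$:*

1. *$(\Delta,\delta)$-accuracy is attainable at cost $\widetilde O(\Delta^{-2-d/\gamma})$.*
2. *If $\gamma\ge4$, it is attainable at cost $\widetilde O(\Delta^{-2-(d-4)_+/(k+1)}+\Delta^{-d/(\gamma-2)})$.*
3. *$(\Delta,1/4)$-accuracy requires cost at least $c\Delta^{-2-(d-4)_+/(k+1)}$.*

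*In particular, the minimax exponent is $2+(d-4)_+/(k+1)$ whenever $k>\max\{d+2,\,d/2+4\}$.*

## 6. Conclusions

At a given smoothness, the worst case cost of evaluating a policy is determined by the eigenvalues of the noise. Formula (4) covers deterministic, weakly noisy, rank deficient and uniformly elliptic systems. The largest eigenvalue sets the cost of measuring the drift, while all the eigenvalues together determine how widely measurement errors are averaged.

Several questions remain. We have not determined the logarithmic factors, the optimal number of calls for $\alpha<4$, or the exact exponent for the Sobolev class at small $k$. Our degenerate upper bounds use uniform starts, since local access may then never reach parts of the ball. The results concern simulation cost under continuous observation, and we make no claim about computation time.

## References

C. Amorino and A. Gloter. Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes. arXiv:2110.02774, 2021.

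V. Bally, L. Caramellino, and P. Pigato. Diffusions under a local strong Hörmander condition. Part I: density estimates. arXiv:1607.04542, 2016.

R. F. Bass. *Diffusions and Elliptic Operators*. Springer, 1998.

P. Bickel, C. Klaassen, Y. Ritov, and J. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete*, 56, 1981.

A. Dalalyan and M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields*, 137, 2007.

N. Dexheimer and C. Strauch. Estimating the characteristics of stochastic damping Hamiltonian systems from continuous observations. arXiv:2109.13190, 2021.

K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 125, 1994.

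A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

E. Gobet and S. Maire. Sequential control variates for functionals of Markov processes. *SIAM J. Numer. Anal.*, 43, 2005.

S. Heinrich. The randomized information complexity of elliptic PDE. *J. Complexity*, 22, 2006.

L. Hörmander. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.*, 62, 1976.

Y. Jia and X. Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. *JMLR*, 23, 2022.

N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.

W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

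R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.*, 48, 2020.

S. Robertson, T. Newton, and C. Szepesvári. Continuous time policy evaluation is easier with noisy dynamics. In *COLT*, PMLR 336:5598–5624, 2026.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári. Efficient local planning with linear function approximation. Preprint, 2021.

## Appendix A. Proof of Lemma 2

Let $0\le\chi\le1$ be smooth, equal to one on $\mathcal B_7$ and compactly supported in $\Omega$. Let $\bar X,\bar L,\bar q$ correspond to the coefficients $(\chi\mu,\chi a)$. We claim that

$$\int_{\mathbb R^d}\mathbb E_x\Big[e^{-\int_0^t\bar q(\bar X_u)du}\phi(\bar X_t)\Big]dx=\int\phi. \tag{12}$$

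First take $\phi\in C_c^\infty$ and add $\kappa I$ to the diffusion matrix, which leaves $\bar q$ unchanged. The coefficients are now uniformly elliptic, bounded and Hölder. The expectation $H(t,x)$ in (12) is a classical solution of $\partial_tH=\bar LH-\bar qH$, and it has Gaussian decay together with its first two spatial derivatives (Friedman, 1964, Chapter 1). Integration by parts gives $\int\bar LH=\int\bar qH$, so $\int H$ is constant in time.

As $\kappa\downarrow0$, the square roots $(\chi a+\kappa I)^{1/2}$ are uniformly Lipschitz and converge uniformly. The paths therefore converge in $L^2$. Since $\bar q$ is bounded and continuous, dominated convergence, with tails controlled by (5), proves (12) for smooth $\phi$. Both sides define Radon measures, so the identity extends to bounded measurable $\phi$ of compact support.

Now let $\phi$ be as in the lemma. Paths starting outside $\Omega$ do not move and contribute nothing. A path with $\zeta_{j+1}\le t$ and $\bar X_t\in\mathcal B_j$ has oscillation at least $\varrho$. Such paths contribute at most $Ce^{-\Lambda}\|\phi\|_\infty$. All remaining contributing paths stay in $\mathcal B_{j+1}\subset\mathcal B_6$, where $X$ and $\bar X$ have the same stopped law. ■

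## Appendix B. Proof of Proposition 7

In every case $\xi$ has mass at most one, and

$$Y(\phi)=\int\phi F_0\,d\xi+Z(\phi),\qquad\mathbb EZ(\phi)=0,\qquad\mathbb EZ(\phi)^2\le\frac{Cs_F^2}{t_0}\,\mathbb E\int\phi^2d\xi.$$

Here $F_0=F$, except that for $v$ we take $F_0(x)=\mathbb E_xG=v(x)+O(\Delta)$. The variance bound follows from Itô's isometry for $\mu$ and from Assumption 3 for $v$. For $a$ and $r$ we have $Z=0$.

Fix a cube $Q$ used by Fit. It lies in $\mathcal B_5$ because $\ell\le c$. Put $\Gamma=\ell^{-d}\int\omega\pi\pi^\top d\xi$. Then

$$cI\preceq\mathbb E\Gamma\preceq CI,\qquad\mathbb E\xi(Q)\le C\ell^d.$$

For $\xi=\delta_{X_0}$ these bounds are immediate. For the drift they follow from Lemma 2 and $e^{-\Lambda}\ell^{-d}\le\Delta^2$. Also

$$\mathbb E\|\Gamma\|_F^2\le C\ell^{-2d}\,\mathbb E\xi(Q)\le C\ell^{-d}.$$

By Chebyshev's inequality, with probability at least $0.9$ a batch satisfies

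$$cI\preceq\bar\Gamma\preceq CI,\qquad|\ell^{-d}\bar Z(\omega\pi)|\le Cs_F/\sqrt{n't_0\ell^d}.$$

Let $\theta_*^\top\pi$ be a Taylor polynomial of $F$, so that $|F_0-\theta_*^\top\pi|\le C(\ell^\gamma+\Delta)$ on $Q$. We have

$$\theta-\theta_*=\bar\Gamma^{-1}\ell^{-d}\Big(\int\omega\pi\,(F_0-\theta_*^\top\pi)\,d\bar\xi+\bar Z(\omega\pi)\Big).$$

Since $\ell^{-d}\int\omega\,d\bar\xi$ is an entry of $\bar\Gamma$, this vector obeys the claimed bound. By Hoeffding's inequality, a majority of the batches satisfy the bound except with probability $e^{-cJ}$. The coordinatewise median then satisfies it too. A union bound over the at most $C\ell^{-d}$ cubes finishes the proof. ■

## Appendix C. Proof of Proposition 8

Condition on the pilot and fix a net point $x$.

*Representation.* By (3),

$$(\beta-\tilde L)v=\tilde r+f+(L-\tilde L)g.$$

Apply Dynkin's formula to $\tilde X$ at time $t_0\wedge\zeta_1$. The exit term is at most $Ce^{-\Lambda}$, so

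$$v(x)=\int_0^{t_0}p^x_t(\tilde r+f)\,dt+p^x_{t_0}(\tilde v+g)+O\big(\Delta+\|(L-\tilde L)g\|_\infty\big). \tag{13}$$

*Smoothing bias.* On $\mathcal B_1$, Lemma 3 gives $|K_{h_t}*f-f|\le C\Delta/t$, and the same holds for $g$. Times below $\Delta$ contribute $O(\Delta)$. As $K$ is even,

$$\Big|\int\psi_xf-\int_0^{t_0}p^x_tf\,dt\Big|+\Big|\int\psi_x'g-p^x_{t_0}g\Big|\le C\Big(\Delta+\int_\Delta^{t_0}\frac\Delta t\,dt+\frac\Delta{t_0}\Big)\le C\Lambda\Delta. \tag{14}$$

*Size of the weights.* Both $\psi_x$ and $\psi'_x$ are supported in $\mathcal B_2$, have $L^1$ norm at most $C$, and are bounded by $C\Delta^{-d}$.

Extend the pilot coefficients to $\mathbb R^d$ as $(\chi\tilde\mu,\ \chi\tilde a+(1-\chi)I)$, with a smooth cutoff $\chi$ equal to one on $\mathcal B_2$ and supported in $\mathcal B_3$. Since $\tilde a\succeq a$, the extended matrix has $i$th eigenvalue at least $\varepsilon_i^2$. Its square root is Lipschitz. Theorem 4 thus applies for $t\le t_0$, and the law of the extended process dominates $p^x_t$.

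For any finite measure $p$, the compact support of $K$ gives $\|K_\ell*p\|_2^2\le C\ell^{-d}\sum_Qp(Q)^2$, with cubes of side $\ell$. Using $h_t^{-d}e^{-\Lambda}\le1$ and then (10),

$$s^2\|K_{h_t}*p^x_t\|_2^2\le\frac{C\Lambda^{d/2}s^2}{\prod_iw_i(t)}\le\frac{C\Lambda^{d/2}\Delta^2N}{t^2}.$$

Minkowski's inequality yields

$$s\big(\|\psi_x\|_2+\|\psi'_x\|_2\big)\le C\Lambda^{1+d/4}\Delta\sqrt N. \tag{15}$$

*Sampling error.* Before time $\zeta_3$, Itô's formula gives

$$dD_t=f(X_t)\,dt+\nabla\tilde v(X_t)^\top\sigma(X_t)\,dW_t.$$

Replacing $\tilde q$ by $q$ changes the exponential weight in $U$ by at most $C\tau\|q-\tilde q\|_\infty$. Lemma 2, applied to $\psi_xf$ and $|\psi_xf|$, therefore gives

$$\Big|\mathbb EU(\psi_x)-\int\psi_xf\Big|\le C\big(\eta\tau\|q-\tilde q\|_\infty+\Delta\big). \tag{16}$$

For the second moment, use Cauchy–Schwarz on the drift part and Itô's isometry on the martingale part. Lemma 2, applied to $\psi_x^2$, gives

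$$\mathbb EU(\psi_x)^2\le C\Big(\eta^2+\frac{\varepsilon_1^2}\tau\Big)\big(\|\psi_x\|_2^2+\Delta^2\big)\le\frac{Cs^2}\tau\big(\|\psi_x\|_2^2+\Delta^2\big).$$

Uniformity of $X_0$, Assumption 3 and $|g|\le C\eta$ give

$$\mathbb EU'(\psi'_x)=\int\psi'_xg+O(\Delta),\qquad\mathbb EU'(\psi'_x)^2\le Cs^2\|\psi'_x\|_2^2. \tag{17}$$

By (15) and the batch sizes, $\bar U(\psi_x)+\bar U'(\psi'_x)$ has standard deviation at most $C\Lambda\Delta$. Chebyshev's and Hoeffding's inequalities place its median over batches within $C\Lambda\Delta$ of its mean, except with probability $e^{-cJ}$.

Combine this with (13), (14), (16) and (17), and take a union bound over the net. Since $v$ is Lipschitz, extension to $\mathcal B_0$ adds only $C\Delta$. ■

## Appendix D. Proof of Proposition 9

We use the following support theorem (Bass, 1998, Theorem I.8.5). A diffusion with bounded coefficients and uniformly elliptic noise stays, during $[0,1]$, within distance $c$ of a given unit speed straight path from its initial state with probability at least $p>0$. The number $p$ depends only on $c$, $d$ and the coefficient bounds.

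Let $y\in\mathcal B_6$ be the target, and begin with a draw from the initial distribution. Choose $c\le1/2$ with $c\operatorname{diam}\Omega\le\varrho/2$. From the current state $x$, at distance $u$ from $y$, simulate for time $u^2$. Accept the endpoint if it is within $cu$ of $y$, and otherwise return to $x$.

The tube of radius $cu$ around the segment from $x$ to $y$ lies in $\Omega$. After rescaling space by $u$ and time by $u^2$, the support theorem gives a constant lower bound on the conditional acceptance probability. Each acceptance at least halves the distance, and each attempt costs at most $C$. A binomial tail bound proves the first assertion.

For the second, draw $y$ uniformly from $\mathcal B_6$, approach it as above, and simulate for a further time $\kappa$. With $\chi$ as in Appendix A, replace the coefficients in this last step by $(\chi\mu,\ \chi a+(1-\chi)I)$. This changes the law by at most $Ce^{-c/\kappa}$.

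For this uniformly elliptic diffusion with $C_b^2$ coefficients, the gradient formula of Elworthy and Li (1994) gives

$$\|P_\kappa(x,\cdot)-P_\kappa(y,\cdot)\|_{\mathrm{TV}}\le C|x-y|/\sqrt\kappa.$$

We may therefore start the last step at $y$ itself, with total variation error $C\sqrt\kappa$.

The proof of (12) applies to these coefficients too. It shows that the endpoint has density at most $e^{C\kappa}/V$. The endpoint lies outside $\mathcal B_6$ only if $y$ is within $\kappa^{1/3}$ of the boundary or the displacement exceeds $\kappa^{1/3}$. Each event has probability at most $C\kappa^{1/3}$. These bounds imply the second assertion. ■

## Appendix E. Proof of Proposition 10

*The instances.* Let $\sigma=\operatorname{diag}(\varepsilon)$ and $L_0=\frac12\sum_i\varepsilon_i^2\partial_i^2$. Let $v_0$ be $c_1$ times a fixed smooth, compactly supported function equal to $x_1$ on $\mathcal B_0$. Put $r=(\beta-L_0)v_0$. The null instance has zero drift and value $v_0$.

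Fix $t\in[\Delta,1]$ and let $c_2=\min\{1,B/\sqrt d\}$. Since $w_i(t)\le1$, the ball $\mathcal B_0$ contains a grid of

$$m\ge2^{-d}\Big/\prod_iw_i(t)$$

boxes with sides $c_2w_i(t)$. In each box $Q$, rescale a fixed smooth bump supported in its interior to obtain $\phi_Q$ of height $\theta\Delta$, where $\theta$ is a small constant. Define

$$\mu_Q=\frac{(\beta-L_0)\phi_Q}{c_1+\partial_1\phi_Q}\,\mathbf e_1.$$

We have $w_i\ge h_t\ge\Delta$ and $\varepsilon_i^2/w_i^2\le1/t$. Thus, for $0\le j\le\lceil\alpha\rceil$,

$$|\nabla^j\phi_Q|+|\nabla^j(\beta-L_0)\phi_Q|\le C\theta h_t^{\alpha-j},\qquad|\nabla^j\partial_1\phi_Q|\le C\theta h_t^{-j}.$$

For small $\theta$, the denominator in $\mu_Q$ is at least $c_1/2$. The quotient rule and interpolation give $\|\mu_Q\|_{C^\alpha}+\|\phi_Q\|_{C^\alpha}\le C\theta$.

By construction, $v_0+\phi_Q$ solves (3) globally with drift $\mu_Q$ and the same reward $r$. Itô's formula identifies it as the value function. Choosing first $c_1$ and then $\theta$ small puts all the instances in $\mathcal M_\alpha(\varepsilon)$, with the variance condition supplied by Remark 1.

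Let $P_0$ and $P_Q$ be the laws of an algorithm's observations. Accuracy $(\theta\Delta/3,1/4)$ requires

$$\|P_0-P_Q\|_{\mathrm{TV}}\ge1/2\quad\text{for every }Q. \tag{18}$$

*Case 1: $\varepsilon_1t\ge\Delta$.* Suppose the simulated time is at most $T$. Under $P_0$, the expected time spent in some box $Q$ is at most $T/m$. Rewards are the same function of the path in all instances. Girsanov's theorem and the chain rule over calls therefore give

$$\mathrm{KL}(P_0\|P_Q)=\frac1{2\varepsilon_1^2}\,\mathbb E_0\sum_{\text{calls}}\int|\mu_Q(X_u)|^2du\le\frac{C\Delta^2T}{\varepsilon_1^2t^2m}.$$

Pinsker's inequality and (18) imply $T\ge cm\,\varepsilon_1^2t^2/\Delta^2$.

*Case 2: $\varepsilon_1t<\Delta$.* Now $h_t\ge\Delta/t>\varepsilon_1$, so the boxes are cubes of side at least $c_2\varepsilon_1$. Suppose the cost is at most $T$. Cutting each call at integer times produces at most $T$ pieces of duration at most one. Under $P_0$, conditionally on the past, the expected number of cubes met by a piece is at most

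$$\mathbb E\big(2+C\sup_{u\le1}|W_u|\big)^d\le C.$$

Some cube $Q$ is therefore visited with probability at most $CT/m$. The two experiments agree until that visit, so (18) implies $T\ge cm$.

*Conclusion.* In both cases $T$ is at least a constant times the term indexed by $t$ in (4). Maximising gives cost at least $cN_\varepsilon(\Delta)$.

If $\varepsilon_1\ge\Delta$, that term is increasing on $[\Delta,\Delta/\varepsilon_1]$, because every $w_i$ equals $h_t$ there. The maximum is then attained in Case 1, which bounds simulated time alone. Finally, (9) converts these bounds for accuracy $\theta\Delta/3$ into the stated ones. ■

## Appendix F. Proof of Corollary 11

Under these hypotheses, interior elliptic regularity gives

$$\|v\|_{H^k(\Omega')}\le C\big(\|r\|_{H^{k-2}(\Omega)}+\|v\|_{L^2(\Omega)}\big)\le C$$

for $\Omega'\Subset\Omega$ (Robertson et al., 2026, Theorems 8 and 9). Decrease $\varrho$. Sobolev embedding then bounds $v$ in $C^\gamma(\Omega)$ and, when $\gamma\ge4$, bounds the continuous representative of $r$ in $C^{\gamma-2}(\Omega)$. After enlarging $M$, Assumption 3 holds with all $\varepsilon_i$ equal to one positive constant.

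*Part 1.* Use Fit for $v$, with polynomials of degree less than $\gamma$, scale $\ell=\Delta^{1/\gamma}$ and $n'=\lceil C\Lambda\Delta^{-2}\ell^{-d}\rceil$. For $F=v$, Appendix B needs only $v\in C^\gamma$, a uniform design, and bounded responses whose conditional means are within $C\Delta$ of $v$. It allows any $\ell$ that is a fixed power of $\Delta$, after increasing the constant in $J$.

For each uniform design point $y$, apply the first assertion of Proposition 9 afresh with $\kappa=\min\{\ell,\Delta\}$. Run a full rollout from the resulting state, and record its return as the response at $y$. The conditional bias is at most $C(\kappa^{\min\{1,\gamma\}}+\kappa+e^{-\Lambda})\le C\Delta$. The resulting error is $C\Delta$, and rescaling $\Delta$ gives the claim.

*Part 2.* Here $\alpha=k-1\ge4$ and $N\asymp\Delta^{-2-(d-4)_+/(k+1)}$. We follow Part 1 of Theorem 5, with three changes.

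First, fit $r$ at scale $\Delta^{1/(\gamma-2)}$ and put $\tilde r=\hat r$. This costs $\widetilde O(\Delta^{-d/(\gamma-2)})$ and gives $|r-\tilde r|\le C\Delta$. Delete $r-\tilde r$ from both $D$ and $f$. This adds only $C\Delta$ to (13).

Second, construct $\tilde v$ as before, but use only $v\in C^4$. Proposition 7 and Lemma 3 give $\|g\|_{C^2}\le Ch^2$ and $\|\tilde v\|_{C^{\alpha+2}}\le Ch^{2-\alpha}$. Hence we still have

$$\|f\|_\infty\le C\eta,\qquad\|f\|_{C^\alpha}\le C(1+\eta h^{2-\alpha})\le C,\qquad\|(L-\tilde L)g\|_\infty\le C\eta h^2\le C\Delta.$$

Third, the conditions on $g$ in Definition 6 were used only for the term involving $\psi'_x$. Replace that weight by $K_\Delta*p^x_{t_0}$. Its smoothing bias is at most $C\Delta$ because $g$ is Lipschitz. Theorem 4 gives $\|\psi'_x\|_2^2\le C\Lambda^d$. As $G-\tilde v$ is bounded, $\bar U'(\psi'_x)$ has variance at most $C\Lambda^d/n\le C\Delta^2$.

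The rest of the proof, including the passage to local access, is unchanged.

*Part 3.* Apply Proposition 10 with $\alpha=k-1$ and $\varepsilon=(1,\dots,1)$. For small $c_1$ and $\theta$, its instances satisfy the present hypotheses.

If $k>\max\{d+2,\,d/2+4\}$, we can choose $\gamma<\nu$ with $\gamma\ge4$ and $d/(\gamma-2)\le2$. Parts 2 and 3 then match up to logarithms. ■
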